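\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,braket,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}

\title{Sharp Approximation Error Bounds of Parameterized Quantum Circuits
in Width, Depth, Parameter Count and Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accuracy of a parameterized quantum circuit (PQC) is limited by its width $W$, its depth $D$ and its number $P$ of trainable parameters. We determine how these three resources combine. For the unit $\beta$-H\"older ball on $[0,1]^d$, the best uniform error of a data re-uploading PQC with fixed encoding has order
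\[
\min\Bigl\{1,\ d^{\,a}\bigl(\min\{P,WD\}\log(WD)\bigr)^{-\beta/d}\Bigr\},
\]
where $a=1$ for $1<\beta\le2$ and $a=\beta/2$ otherwise. The constants in the upper and lower bounds depend only on $\beta$. The formula holds for every $P\ge1$ and $d>\max\{1,\beta\}$, provided that $W$ and $D$ both exceed a constant multiple of $\log(WD)$. It improves the H\"older approximation theorem of Yu et al.\ in error, depth and parameter count at once. In particular, the depth can fall from about $K^d$ to $O(d\log K)$ at resolution $K$, while the product $WD$ stays optimal. The circuits are unitary, need no classical processing, and are accurate on the whole cube.
\end{abstract}

\section{Introduction}

Many quantum learning models are parameterized quantum circuits (PQCs), in which the data and the trainable angles enter through rotation gates and the prediction is an expectation value. As with neural networks, a first question is how large such a model must be to represent a given class of functions. For ReLU networks, the error on smooth functions is well understood as a joint function of width and depth~\cite{yarotsky,lu,siegel,nagler}.

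For PQCs, universality was established first~\cite{perez,schuld}. Rates followed for models with trainable classical processing~\cite{goto,gonon}. Yu et al.~\cite{yu} removed the trainable classical part. Their main result, \cite[Theorem~4]{yu}, approximates a H\"older function of order $\beta=s+r$ within $d^{s+\beta/2}K^{-\beta}$. It uses width $O(d\log K)$, depth $O(d^{s+1}K^d\log K)$ and $O(d^sK^d)$ parameters. The estimate excludes a ``trifling region'', and the model consists of two circuits joined by measurement and classical rounding.

Later constructions treat periodic functions~\cite{neufeld} and Sobolev functions in $L^2$~\cite{tang}, in both cases with a rescaled output. On the negative side, Zhao et al.~\cite{zhao} used pseudo-dimension~\cite{caro} to show that a fixed layout needs $\widetilde\Omega(\eps^{-d})$ trainable gates for Lipschitz functions. The sharpest statement we know is reported by Senge~\cite[Sec.~10.30.2]{senge}. It gives the optimal parameter count of fixed-encoding circuits as $\eps^{-d/\beta}$ up to a factor $\log(1/\eps)$, provided that the number of trainable gates is polynomial in $1/\eps$. These results leave open the logarithmic factor, the optimal dependence on $d$, and the least depth at a given width.

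In this paper we answer the three questions with one formula, valid once the width and the depth are both at least logarithmic in the circuit size. Table~\ref{tab} shows two special cases. The depth can be traded for width with no loss in their product, over the whole range between the last two rows.

\begin{table}[ht]
\centering\small
\begin{tabular}{llllll}
\toprule
&Width&Depth&Parameters&Error&Domain\\
\midrule
\cite[Theorem 4]{yu}&$O(n)$&$O(d^sK^dn)$&$O(d^sK^d)$&$d^{s+\beta/2}K^{-\beta}$&off a trifling region\\
Corollary~\ref{cor}&$O(n)$&$O(K^d/n^2)$&$O(K^d/n)$&$O(d^aK^{-\beta})$&$[0,1]^d$\\
Corollary~\ref{cor}&$O(K^d/n^2)$&$O(n)$&$O(K^d/n)$&$O(d^aK^{-\beta})$&$[0,1]^d$\\
\bottomrule
\end{tabular}
\caption{Resources at resolution $K$, with $n=d\log K$ and $d>\max\{1,\beta\}$. Constants depend only on $\beta$. The first row omits the terms that depend on the size of the trifling region.}
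\label{tab}
\end{table}

Several ideas come from earlier work. Krieg~\cite{krieg} found the factor $d^{k/2}$ for recovering $C^k$ functions from samples when $k$ is even, leaving a gap for odd $k\ge3$. We use his radial bumps and volume argument. Bit extraction and multiscale coding are standard for ReLU networks~\cite{bartlett,yarotsky,siegel}. The triangular system behind our lookup tables adapts the coin-weighing matrices of Lindstr\"om~\cite{lindstrom} and of Cantor and Mills~\cite{cantor}. Our scheduling of rotations is in the spirit of the parallel circuits for diagonal unitaries in~\cite{moore,sun}.

\section{Preliminaries}

\paragraph{Notation.} Logarithms are to base $2$. The letters $c,C$ and all implied constants depend only on $\beta$, and never on $d$. They may change from line to line.

\paragraph{Quantum gates.} We use CNOT gates between arbitrary pairs of qubits, Pauli rotations $R_\Sigma(\theta)=e^{-i\theta\Sigma/2}$ with $\Sigma\in\{X,Y,Z\}$, and the encoding gate $S(x)=e^{i\arccos(x)X}$ of~\cite{yu}. Hadamard gates, Toffoli gates and controlled rotations each cost $O(1)$ of these, up to a global phase~\cite{nielsen}. A controlled rotation by $\theta$ contains two rotations by $\theta/2$, and its other gates are fixed.

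\paragraph{Data re-uploading PQCs.} A \emph{$(W,D,P)$-PQC} acts on at most $W$ qubits and has at most $D$ layers of gates with disjoint supports. Each encoding gate receives one coordinate $x_i$. Each rotation angle is either a constant or one of the parameters $\theta_1,\dots,\theta_P$. A parameter may occur in several gates. The output is
\[
f_{U_{\bm\theta}}(\bm x)=\bra0U_{\bm\theta}^\dagger(\bm x)Z^{(0)}U_{\bm\theta}(\bm x)\ket0,
\]
where $Z^{(0)}$ acts on the first qubit. Only $\bm\theta$ may depend on the target function.

\paragraph{H\"older functions.} Write $\beta=s+r$ with an integer $s\ge0$ and $r\in(0,1]$. As in~\cite{yu}, the unit ball $\cH^\beta_d$ consists of the functions $f\in C^s([0,1]^d)$ with
\[
\|\partial^{\bm\alpha}f\|_\infty\le1\quad(\|\bm\alpha\|_1\le s),\qquad
|\partial^{\bm\alpha}f(\bm x)-\partial^{\bm\alpha}f(\bm y)|\le\|\bm x-\bm y\|_2^r\quad(\|\bm\alpha\|_1=s).
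\]
Throughout, we set
\[
\gamma=\max\{1,\beta\},\qquad
a=\begin{cases}1,&1<\beta\le2,\\ \beta/2,&\text{otherwise.}\end{cases}
\]

\section{Expressivity of PQCs with given width, depth and parameter count}

\subsection{Construction of PQCs for H\"older smooth functions}

The circuit works at a resolution $K=2^J$ and has three components.

\paragraph{Coherent localization.} Phase estimation on the encoding gates produces a digital point $\bm t$ with $x_i\approx\sin^2(\pi t_i)$. The register holding $\bm t$ is never measured. The expected error is small at every $\bm x$, so no region has to be excluded. In the variable $\bm t$ the target is periodic, and splines of mesh $1/K$ approximate it within $O(d^aK^{-\beta})$.

\paragraph{Storing the coefficients.} We write the spline as a sum of corrections on dyadic grids. Fine corrections need few digits, so $C^dK^d$ bits describe them all. A table of $2^n$ bits is stored, modulo $1$, in the values of a multilinear polynomial with only $O(2^n/n)$ coefficients. These coefficients are the trainable angles. The circuit that evaluates the polynomial has width times depth $O(2^n/n)$ at every shape we need. When parameters are scarce compared with gates, we instead extract many bits from each parameter by repeating it.

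\paragraph{Summing the corrections.} A table read is wrong with probability up to $1/4$. Repeating every read $\log K$ times would cancel the logarithm just saved. We therefore repeat reads of the small coarse tables many times and reads of the large fine tables only a few times. We process the levels from coarse to fine, so that a failed read disturbs only corrections at its own scale or finer ones.

\medskip
Together these components give the main theorem.

\begin{theorem}\label{thm:upper}
For every $\beta>0$ there are constants $C_0,C\ge1$ with the following property. Let $d,W,D,P$ be positive integers with $V:=WD\ge2$, and put $N:=\min\{P,V\}\log V$. Assume that
\begin{enumerate}
\item[(H1)] $\min\{W,D\}\ge C_0\log V$, and
\item[(H2)] $d>\gamma$ or $V\ge N^{\gamma+1}$.
\end{enumerate}
Then there is a $(W,D,P)$-PQC such that every $f\in\cH^\beta_d$ admits parameters $\bm\theta$ with
\[
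|f(\bm x)-f_{U_{\bm\theta}}(\bm x)|\le C\min\{1,d^aN^{-\beta/d}\}\qquad\text{for all }\bm x\in[0,1]^d .
\]
If $V\le N^{10}$, no parameter occurs in more than one gate.
\end{theorem}

In the parametrization of~\cite{yu}, the theorem takes the following form.

\begin{corollary}\label{cor}
Let $d>\gamma$, $K\ge2$ and $W\ge2C_0d\log K$. There is a PQC of width at most $W$ and depth
\[
O\Bigl(\frac{K^d}{Wd\log K}+d\log K\Bigr)
\]
that approximates every $f\in\cH^\beta_d$ within $Cd^aK^{-\beta}$ on $[0,1]^d$. It has $O(K^d/(d\log K))$ parameters, each used once.
\end{corollary}

Both statements are proved in Appendix~\ref{app:circuit}, using Appendices~\ref{app:spline} and~\ref{app:table}.

\subsection{Optimality of the construction}

The matching lower bound needs neither (H1) nor (H2).

\begin{theorem}\label{thm:lower}
For every $\beta>0$ there is $c>0$ with the following property. Let $V_*:=\min\{WD,2^D\}\ge2$ and $N_*:=\min\{P,V_*\}\log V_*$. For every $(W,D,P)$-PQC and every measurable $\Omega\subseteq[0,1]^d$ of volume at least $2^{-d}$, there is $f\in\cH^\beta_d$ with
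\[
\inf_{\bm\theta}\sup_{\bm x\in\Omega}|f(\bm x)-f_{U_{\bm\theta}}(\bm x)|\ge c\min\{1,d^aN_*^{-\beta/d}\}.
\]
\end{theorem}

Under (H1) we have $N_*=N$. Hence, under (H1) and (H2),
\begin{equation}\label{eq:main}
\inf_{U}\sup_{f\in\cH^\beta_d}\inf_{\bm\theta}\|f-f_{U_{\bm\theta}}\|_\infty
\asymp\min\Bigl\{1,\ d^a\bigl(\min\{P,WD\}\log(WD)\bigr)^{-\beta/d}\Bigr\},
\end{equation}
where $U$ ranges over all $(W,D,P)$-PQCs. The set on which~\cite[Theorem~4]{yu} applies has volume at least $(2/3)^d$, so excluding its trifling region would not improve this order.

The term $2^D$ in Theorem~\ref{thm:lower} shows that~\eqref{eq:main} cannot hold in general without a logarithmic lower bound on the depth. The next result shows that (H2) cannot simply be dropped either.

\begin{proposition}\label{prop}
Let $0<\eps\le1/100$. A PQC that approximates $1-x_1\in\cH^\beta_d$ within $\eps$ on $[0,1]^d$ contains at least $c/(\eps\log^2(1/\eps))$ encoding gates.
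\end{proposition}

Thus the worst-case error is at least of order $1/(V\log^2V)$. For $d<\beta$, $P\ge V$ and large $V$, this exceeds the right side of~\eqref{eq:main}. Both lower bounds are proved in Appendix~\ref{app:lower}.

\section{Discussion}

Formula~\eqref{eq:main} says that width and depth matter only through their product, and that each usable parameter is worth order $\log(WD)$ bits. For a small fixed accuracy and growing $d$, the least possible value of $\log(WD)$ is $(a/\beta)\,d\log d+O(d)$. The construction in~\cite{yu} has the coefficient $1/2+s/\beta$ in place of $a/\beta$. For $\beta\ge2$ the optimal coefficient is $1/2$.

The formula also limits comparisons with classical networks. For fixed $d$ and integer smoothness $\beta$, ReLU networks of width $W$ and depth $D$ reach error $(WD)^{-2\beta/d}$ up to logarithms~\cite{lu}. By Theorem~\ref{thm:lower}, no PQC in our model matches this as $\eps\to0$. An advantage in width times depth, as discussed in~\cite{yu}, can therefore arise only when $d$ is large relative to the accuracy required.

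Some questions remain. We do not know whether~\eqref{eq:main} holds for widths below $C_0\log(WD)$, and we have not determined the exact order when (H2) fails. The depth bounds assume arbitrary qubit connectivity, and the constants are not optimized. Finally, the results concern exact expectation values. They do not address training or the number of measurement shots.

\clearpage
\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

\section{Approximating H\"older functions by splines}\label{app:spline}

Put $\sigma(\bm t)=(\sin^2\pi t_1,\dots,\sin^2\pi t_d)$ and $q=2s+2$.

\begin{lemma}\label{lem:spline}
Let $f\in\cH^\beta_d$ and $F=f\circ\sigma$. For every $j\ge1$ there is a function $F_j$ with
\[
\|F-F_j\|_\infty\le Cd^a2^{-j\beta}
\]
that is a polynomial of degree less than $q$ in each variable on every cube $2^{-j}(\bm\eta+[0,1]^d)$, $\bm\eta\in\ZZ^d$.
\end{lemma}

\begin{proof}
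Let $h=2^{-j}$. For a $1$-periodic function $G$ with continuous pure derivatives up to order $s$, set
\[
[G]=\max_i\sup_{\bm t,\,u\ne0}|u|^{-r}\,|\partial_i^sG(\bm t+u\bm e_i)-\partial_i^sG(\bm t)|.
\]
The chain rule in one variable gives $[F]\le C$.

Let $\varphi$ be the centered B-spline of order $q$, that is, the density of a sum of $q$ independent uniform variables on $[-\frac12,\frac12]$. It is even, continuous and supported on $[-q/2,q/2]$, and it has variance $q/12$. Since $q$ is even, it is a polynomial of degree less than $q$ between consecutive integers~\cite{devore}. Its Fourier transform $(\sin\pi\xi/\pi\xi)^q$ vanishes to order $q$ at the nonzero integers. Comparing Fourier coefficients therefore gives
\begin{equation}\label{eq:moments}
\sum_{k\in\ZZ}\varphi(v-k)(v-k)^n=\int\varphi(u)u^n\,du\qquad(v\in\RR,\ 0\le n<q).
\end{equation}
Define
\[
\mathsf A_iG(\bm t)=\int\varphi(u)G(\bm t-hu\bm e_i)\,du,\qquad
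\mathsf B_iG(\bm t)=\sum_{k\in\ZZ}\varphi(t_i/h-k)\,G(\bm t+(hk-t_i)\bm e_i).
\]
These operators are contractions in the uniform norm, and operators in different coordinates commute. Put $\mathsf A=\prod_i\mathsf A_i$ and $\mathsf B=\prod_i\mathsf B_i$. Every function $\mathsf BG$ has the required piecewise polynomial form.

\emph{Case $s=0$.} The value $\mathsf BF(\bm t)$ is an average of values of $F$ at Euclidean distance at most $\sqrt d\,h$ from $\bm t$. Hence $\|F-\mathsf BF\|_\infty\le(\pi\sqrt d\,h)^\beta$.

\emph{Case $s=1$.} Taylor's formula and~\eqref{eq:moments} with $n=0,1$ give $\|F-\mathsf B_iF\|_\infty\le Ch^\beta$. Telescoping over $i$ gives $\|F-\mathsf BF\|_\infty\le Cdh^\beta$.

\emph{Case $s\ge2$.} Expand $G$ at $\bm t$ to order $s$ in direction $i$. By~\eqref{eq:moments}, the polynomial terms cancel in $(\mathsf A_i-\mathsf B_i)G$, and the remainder is at most $Ch^\beta[G]$. Telescoping gives
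\begin{equation}\label{eq:alias}
\|(\mathsf A-\mathsf B)G\|_\infty\le Cdh^\beta[G].
\end{equation}
It remains to solve $\mathsf AG\approx F$ with $[G]\le C$.

Fix a smooth compactly supported $\mu$ with $\int\mu=1$ and $\int u^n\mu(u)\,du=0$ for $1\le n\le s$. Let $\mathsf M_i$ be convolution in coordinate $i$ with $\lambda^{-1}\mu(\cdot/\lambda)$, where
\[
\lambda^2=\tfrac q{12}\|\mu''\|_1\,dh^2 .
\]
Split $I-\mathsf A=\mathsf E+\mathsf R$ with
\[
\mathsf E=\sum_{i=1}^d\mathsf A_1\cdots\mathsf A_{i-1}(I-\mathsf A_i)\mathsf M_i,\qquad
\mathsf R=\sum_{i=1}^d\mathsf A_1\cdots\mathsf A_{i-1}(I-\mathsf A_i)(I-\mathsf M_i).
\]
By Taylor's formula of second order, the univariate kernel of $(I-\mathsf A_i)\mathsf M_i$ has $L^1$ norm at most $\frac q{24}h^2\lambda^{-2}\|\mu''\|_1=1/(2d)$. So $\mathsf E$ is convolution with a signed measure of total variation at most $1/2$. The same formula and the vanishing moments of $\mu$ give
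\[
\|(I-\mathsf A_i)(I-\mathsf M_i)G\|_\infty\le\tfrac q{24}h^2\|(I-\mathsf M_i)\partial_i^2G\|_\infty\le Ch^2\lambda^{\beta-2}[G].
\]
Summing over $i$ yields $\|\mathsf RG\|_\infty\le Cd^{\beta/2}h^\beta[G]$.

Take $G=\sum_{n\ge0}\mathsf E^nF$. The series converges uniformly together with its pure derivatives up to order $s$, and $[G]\le2[F]$. Moreover $F=(I-\mathsf E)G=\mathsf AG+\mathsf RG$. By~\eqref{eq:alias},
\[
\|F-\mathsf BG\|_\infty\le C(d+d^{\beta/2})h^\beta\le Cd^{\beta/2}h^\beta.\qedhere
\]
\end{proof}

\section{Implementing lookup tables by PQCs}\label{app:table}

We say that an operation \emph{fits in $w\times v$} if it has two exact implementations:
\begin{itemize}
\item a \emph{narrow} one, of width $O(w)$ and depth $O(v)$;
\item a \emph{wide} one, of width $O(v)$ and depth $O(w)$.
\end{itemize}
Here $w\ge1$, the width includes the input and output qubits, and work qubits are returned to $\ket0$. Copying means copying in the computational basis. A CNOT tree makes $n$ copies in depth $O(\log(2n))$.

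\subsection{Rotations by multilinear polynomials}

A \emph{trit} $\chi=e(-1)^{e'}\in\{0,\pm1\}$ is stored in two qubits $(e,e')$. The product of two trits can be written into a fresh pair with $O(1)$ gates. For $z\subseteq[m]=\{1,\dots,m\}$, put $\chi_z=\prod_{i\in z}\chi_i$.

\begin{lemma}\label{lem:poly}
Consider the operation that applies $R_Y\bigl(\sum_{z\subseteq[m]}\vartheta_z\chi_z\bigr)$ to a target qubit, controlled on trits $\chi_1,\dots,\chi_m$. For every $u\ge1$ it has an implementation of width $O(u+m)$ and depth $O(2^m/u+m)$. The coefficients $\vartheta_z$ affect only the angles of $2^{m+1}$ gates. In particular, if $m=O(w)$, the operation fits in $w\times(2^m/w+m)$.
\end{lemma}

\begin{proof}
A fixed change of basis on the target turns $R_Y$ into $R_Z$. Let $\chi_0=\pm1$ be the $Z$-value of the target. We must apply the phase $\exp(-\frac i2\vartheta_z\chi_0\chi_z)$ once for each $z$. For two stored trits $\chi,\chi'$, the phase $\exp(-\frac i2\vartheta\chi\chi')$ costs $O(1)$ gates: compute their product $(e,e')$, apply $R_Z(\vartheta)$ to $e'$ controlled on $e$, and uncompute.

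Let $k=\min\{m,\lceil\log\max\{u,m\}\rceil\}$ and $k'=\min\{k,m-k\}$. Then $m\le2^k\le2(u+m)$ and $2^{m-k}\le1+2^m/u$. Partition $[m]=I_1\cup I_2\cup I_3$ with $|I_1|=k$ and $|I_2|=k'$. For each $z_3\subseteq I_3$ in turn, do the following.
\begin{enumerate}
\item Compute $\chi_0\chi_{z_3}$ with $O(m)$ gates.
\item Build the list of all $2^k$ trits $\chi_0\chi_{z_3}\chi_{z_1}$ with $z_1\subseteq I_1$. To do so, first make $2^{i-1}$ copies of the $i$th trit of $I_1$, for all $i$ in parallel, and then double the list $k$ times. In the same way, build the list of all $\chi_{z_2}$ with $z_2\subseteq I_2$, and repeat it periodically to length $2^k$. This takes width $O(2^k)$ and depth $O(m)$.
\item In round $p=0,\dots,2^{k'}-1$, pair position $i$ of the first list with position $i+p\bmod2^k$ of the second, and apply the corresponding phases in parallel. Each pair $(z_1,z_2)$ occurs exactly once.
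\item Undo steps 2 and 1.
\end{enumerate}
The total depth is $O(2^{m-k-k'}(m+2^{k'}))$. If $k'=k$, this is $O(2^{m-k})$ because $m\le2^k$. Otherwise $k+k'=m$, and it is $O(m+2^{m-k})$. For the last claim, take $u=w$ and $u=\max\{1,2^m/w\}$.
\end{proof}

Every function $g:\{0,1\}^m\to\{0,1\}$ is a multilinear polynomial, and $R_Y(\pi g)\ket0=\ket g$. So Lemma~\ref{lem:poly} also evaluates a fixed Boolean function exactly, with constant angles.

\subsection{Storing several bits in each angle}

A \emph{read} of a table $g:\{0,1\}^n\to\{0,1\}$ is a unitary
\[
\sum_\eta\ket\eta\!\bra\eta\otimes R_Y(2\pi\omega_\eta)\qquad\text{with}\quad\dist(\omega_\eta-g(\eta)/2,\ZZ)\le1/6\ \text{ for all }\eta .
\]
We call its target qubit the \emph{probe}. A probe that starts in $\ket0$ shows the wrong bit with probability at most $\sin^2(\pi/6)=1/4$. Conjugating the probe by $X$ inverts the read.

\begin{lemma}\label{lem:lac}
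For any reals $y_0,\dots,y_{k-1}$ there is $\tau\in\RR$ with $\dist(4^{-i}\tau-y_i,\ZZ)\le1/6$ for all $i<k$.
\end{lemma}

\begin{proof}
For $i=k-1,\dots,0$, move $\tau$ by at most $4^i/2$ so that $4^{-i}\tau-y_i\in\ZZ$. The moves after step $i$ total at most $\frac12\sum_{0\le l<i}4^l<4^i/6$.
\end{proof}

\begin{lemma}[Tables without shared parameters]\label{lem:table}
Let $1\le n=O(w)$. A read of any table with $n$ address bits fits in $w\times(2^n/(nw)+n)$. The contents of the table affect only the angles of $O(2^n/n)$ gates.
\end{lemma}

\begin{proof}
By padding the address we may assume $n\ge8$. Choose an integer $l\ge0$ with $n/16<2^l\le n/8$, and put $m=n-l+1$. Then $m\ge n/2$ and $2^m\le32\cdot2^n/n$.

Write an address as $(u,i)$ with $u\in\{0,1\}^{m-1}$ and $0\le i<2^l$. Of the string $(u,0)$ and its complement, take the one with more ones, preferring the first in a tie. Let $A\subseteq[m]$ be its support. The map $u\mapsto A$ is injective, and $|A|\ge m/2>2i$. Let $B$ consist of the first $2i$ elements of $A$. To the address we attach the point $\chi\in\{0,\pm1\}^m$ that equals $0$ on $B$, $-1$ on $A\setminus B$, and $1$ elsewhere.

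A multilinear polynomial $\Phi$ can take arbitrary values on $\{\pm1\}^m$. Let $\tau_{A'}$ be its value at the vertex whose negative coordinates form the set $A'$. The value at the center of a face is the average over the vertices of that face, so
\[
\Phi(\chi)=4^{-i}\tau_A+4^{-i}\sum_{A\setminus B\subseteq A'\subsetneq A}\tau_{A'} .
\]
Choose the values $\tau_A$ in order of increasing $|A|$, setting $\tau_A=0$ if $A$ belongs to no address. When we reach the set $A$ attached to $u$, the sum on the right is already fixed for every $i$. Lemma~\ref{lem:lac} gives $\tau_A$ with $\dist(\Phi(\chi)-g(u,i)/2,\ZZ)\le1/6$ for all $i<2^l$. Applying Lemma~\ref{lem:poly} to $2\pi\Phi$ yields a read.

It remains to compute and uncompute $\chi$ with $O(n)$ gates. A binary tree of adders counts the ones in a string. A node with at most $2^p$ leaves costs $O(p+1)$ gates, so the tree costs $O(m)$. One such tree determines $A$, and a second counts the elements of $A$ below each node. Give the root the quota $2i$. Each node passes to its left child the minimum of its quota and that child's count, and passes the remainder to its right child. A quota never exceeds the count at its node, so this pass also costs $O(m)$ gates. The leaves with quota $1$ form $B$.
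\end{proof}

\begin{lemma}[Tables with shared parameters]\label{lem:shared}
Suppose that a family of tables has at most $Qk$ entries in total. Their reads can be implemented by circuits that share $Q$ parameters and are otherwise independent of the contents. If $n+k=O(w)$, the read of a table with $n$ address bits fits in $w\times2^n(n+4^k)$.
\end{lemma}

\begin{proof}
Assign to each entry its own pair $(p,i)$ with $1\le p\le Q$ and $0\le i<k$. By Lemma~\ref{lem:lac}, choose $\tau_p$ so that $4^{-i}\tau_p$ is within $1/6$ of half that entry, modulo $1$. Set $\theta_p=\pi4^{1-k}\tau_p$. For each address, compute a flag indicating that address and apply $R_Y(2\theta_p)$ to the probe $4^{k-1-i}$ times, controlled on the flag. Then erase the flag. The total angle is $2\pi4^{-i}\tau_p$, as required, and every trainable gate has angle $\theta_p$.

Done in sequence, this has width $O(n)$ and $O(2^n(n+4^k))$ gates. For the wide version, change the basis of the probe so that the rotations are diagonal, and copy the address, the flags and the probe. All rotations then act in parallel. The depth is $O(n+k)$ and the gate count has the same order.
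\end{proof}

\section{Approximating smooth functions via PQCs}\label{app:circuit}

In this appendix $K=2^J$ with $J\ge1$, and we assume
\begin{equation}\label{eq:standing}
\log d\le2J,\qquad dJ\le2w .
\end{equation}
The values of $J$ and $w$ are chosen in Section~\ref{sec:count}. Let $\ell$ be the least positive integer with $2^\ell\ge\ell dK^\gamma$, and put $M=2^\ell$. Then $J\le\ell=O(J)$ and $M=O(dJK^\gamma)$.

\subsection{Coherent localization}

\begin{lemma}\label{lem:loc}
There is a circuit without parameters that fits in $w\times d\ell(M/w+\ell)$ and prepares a state $\sum_{\bm k}c_{\bm k}(\bm x)\ket{\bm k}\ket{\bm t(\bm k)}$ on $2d\ell$ qubits. Each $\bm t(\bm k)\in[0,\frac12]^d$ has $\ell$ binary digits per coordinate, and
\[
\sum_{\bm k}|c_{\bm k}(\bm x)|^2\,\bigl|f(\bm x)-f(\sigma(\bm t(\bm k)))\bigr|\le CK^{-\beta}\qquad(f\in\cH^\beta_d,\ \bm x\in[0,1]^d).
\]
\end{lemma}

\begin{proof}
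We apply phase estimation~\cite{nielsen} to each coordinate $x=\cos\phi$, $\phi\in[0,\pi/2]$. Hadamard gates turn $S(x)$ into $e^{i\phi Z}$. Prepare $\ket+^{\otimes\ell}$ and apply this gate $2^p$ times to qubit $p$, for $0\le p<\ell$. Up to a phase, the state is $M^{-1/2}\sum_{u<M}e^{-2iu\phi}\ket u$. After a quantum Fourier transform, the value $k$ has probability
\[
\Bigl|\frac1M\sum_{u<M}e^{2\pi iu(k/M-\phi/\pi)}\Bigr|^2\le\min\{1,(2M\delta_k)^{-2}\},\qquad\delta_k=\dist(k/M-\phi/\pi,\ZZ).
\]
Summing over $k$ gives $\mathbb E\,\delta_k=O(\ell/M)$.

Fix an $\ell$-digit number $t(k)\in[0,\frac12]$ such that $\sin^2\pi t(k)$ is within $\pi/M$ of $|\cos(\pi k/M)|$, and compute its digits exactly by Lemma~\ref{lem:poly}. The function $|\cos\pi(\cdot)|$ is $1$-periodic and $\pi$-Lipschitz. Hence
\[
\mathbb E\,\|\bm x-\sigma(\bm t)\|_1\le Cd\ell/M\le CK^{-\gamma}.
\]
Every $f\in\cH^\beta_d$ satisfies $|f(\bm x)-f(\bm y)|\le\|\bm x-\bm y\|_1^{\min\{1,\beta\}}$. Jensen's inequality now gives the error bound.

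The $2^p$ diagonal gates on one qubit can be shared among any number of copies of it, so they fit in $w\times(M/w+\ell)$. So does each digit of $t(k)$. A Fourier transform has width and depth $O(\ell)$~\cite{moore}. Each of these three stages consists of at most $d\ell$ operations. We run them in sequence in the narrow version. In the wide version we run them in parallel, on copies of their controls.
\end{proof}

\subsection{Summing the corrections}

\paragraph{Coding the spline.} Take $F$ and $F_j$ from Lemma~\ref{lem:spline}, and put $F_0=0$. For $1\le j\le J$, write $\bm t=2^{-j}(\bm\eta+\bm u)$ with $\bm\eta\in\{0,\dots,2^j-1\}^d$ and $\bm u\in[0,1)^d$. Both $\bm\eta$ and $\bm u$ are blocks of digits of $\bm t$. Expand
\[
F_j(\bm t)-F_{j-1}(\bm t)=\sum_{\bm\nu\in\{0,\dots,q-1\}^d}\xi_{j,\bm\nu}(\bm\eta)\,\bm u^{\bm\nu}.
\]
The coefficients of a univariate polynomial of degree less than $q$ are at most $C$ times its uniform norm on $[0,1]$. Applying this in each variable gives $|\xi_{j,\bm\nu}(\bm\eta)|\le H_j$, where $H_j\le C^d2^{-j\beta}$ is a power of two that does not depend on $f$.

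Put $n_j=d+J-j$. There is a constant $C_1$ with
\begin{equation}\label{eq:rho}
\rho_j:=q^d\sum_{i=j}^JH_i\le C_1^{n_j}K^{-\beta}.
\end{equation}
Fix an integer $\kappa\geq1$ with $2^\kappa\ge2qC_1$. Signed binary expansion gives tables $g_{j,\bm\nu,b}$, each with $jd$ address bits, such that
\begin{equation}\label{eq:digits}
\Bigl|\xi_{j,\bm\nu}(\bm\eta)-H_j\sum_{b=1}^{\kappa n_j}2^{-b}(-1)^{g_{j,\bm\nu,b}(\bm\eta)}\Bigr|\le H_j2^{-\kappa n_j}.
\end{equation}
There are $\Lambda\le C^dJ^2$ tables. Together they have $\sum_jq^d\kappa n_j2^{jd}\le C^dK^d$ entries.

Let $L=\lceil\log\Lambda+\beta J\rceil$. Let $\delta_{j,\bm\nu,b}(\bm t)$ be $H_j2^{-b}\bm u^{\bm\nu}$, rounded down to a multiple of $2^{-L}$. These increments do not depend on $f$, and their sum is at most $\rho_1\le C^d$. An accumulator with $O(d+J)$ qubits therefore holds any signed sum of them without overflow.

\paragraph{The circuit.} After localization, start the accumulator at $y=0$. Perform one \emph{step} for each triple $(j,\bm\nu,b)$, in order of nondecreasing $j$:
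\begin{enumerate}
\item Read $g_{j,\bm\nu,b}$ at address $\bm\eta$ onto each of $32\kappa n_j+1$ probes.
\item Add $(-1)^{\mathrm{maj}}\delta_{j,\bm\nu,b}(\bm t)$ to $y$, where $\mathrm{maj}$ is the majority of these probes.
\item Invert the reads.
\end{enumerate}
All probes start in $\ket0$. Different steps may use the same probes or separate ones. A step need not return its probes to $\ket0$, but it restores all other work qubits exactly.

Finally, use $L+1$ Hadamard gates to prepare a uniform $\zeta\in2^{-L}\ZZ\cap[-1,1)$, and flip the output qubit if $\zeta\ge y$. Given $y$, the expectation of $Z^{(0)}$ is then $\clip(y):=\max\{-1,\min\{1,y\}\}$.

\begin{lemma}\label{lem:error}
The output of this circuit is within $Cd^aK^{-\beta}$ of $f(\bm x)$ for every $\bm x\in[0,1]^d$.
\end{lemma}

\begin{proof}
After localization, $\bm t$ serves only as a control. By Lemma~\ref{lem:loc}, it suffices to fix $\bm t$ and compare the expectation of $\clip(y)$ with $F(\bm t)$.

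An \emph{ideal} step adds its increment with the correct sign and leaves the probes alone. Let $y_p$ be the value of the accumulator after $p$ ideal steps. The $n_j$ are distinct positive integers, so~\eqref{eq:rho} and~\eqref{eq:digits} give
\[
|y_\Lambda-F_J(\bm t)|\le\sum_j\rho_j2^{-\kappa n_j}+\Lambda2^{-L}\le2K^{-\beta}.
\]
Since $|F|\le1$, Lemma~\ref{lem:spline} implies $|\clip(y_\Lambda)-F(\bm t)|\le Cd^aK^{-\beta}$.

Let $\psi_p$ be the state after all steps when the first $p$ are ideal and the others are actual. Suppose that step $p$ has level $j$. In both $\psi_{p-1}$ and $\psi_p$, this step starts from clean probes and the value $y_{p-1}$. By Hoeffding's inequality, its majority is wrong with probability at most $e^{-4\kappa n_j}$. The actual and ideal steps agree on the component with the correct majority, and the later steps are unitary. Hence
\[
\|\psi_{p-1}-\psi_p\|\le2e^{-2\kappa n_j}.
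\]
Whatever the state of the probes, a step moves $y$ by plus or minus its increment. Steps $p,\dots,\Lambda$ all have level at least $j$. So both states are supported on $|y-y_{p-1}|\le\rho_j$. On this subspace the observable $\clip(y)-\clip(y_{p-1})$ has norm at most $\rho_j$. The two expectations of $\clip(y)$ therefore differ by at most $4\rho_je^{-2\kappa n_j}$.

Now sum over $p$, using $\kappa n_je^{-\kappa n_j}\le1$ and $d\le n_j$. The actual expectation differs from $\clip(y_\Lambda)$ by at most
\[
\sum_j4q^d\kappa n_j\rho_je^{-2\kappa n_j}\le4K^{-\beta}\sum_j(qC_1e^{-\kappa})^{n_j}\le4K^{-\beta}.\qedhere
\]
\end{proof}

Counting inverses, the circuit makes $O(q^dn_j^2)$ reads at level $j$, and at most $C^dJ^3$ reads in total.

\begin{lemma}\label{lem:shape}
Suppose that the $i$th read fits in $w\times v_i$, and let $v_{\rm rd}=\sum_iv_i$. Then the circuit has a narrow version of width $O(w)$ and depth $O(v)$, and a wide version of width $O(v)$ and depth $O(w)$, where
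\[
v=v_{\rm rd}+C^dK^\gamma J^2/w+C^dJ^C .
\]
\end{lemma}

\begin{proof}
The last two terms cover localization, by Lemma~\ref{lem:loc}. A majority, a signed addition in place and the final comparison each take $O(d+J)$ gates and work qubits~\cite{vedral}. Each increment is a shifted and truncated product of at most $qd$ numbers with $\ell$ digits.

\emph{Narrow version.} Run all steps and reads in sequence, reusing the probes and the work qubits. To multiply $n$ numbers, compute the two half products one after the other, multiply them, and uncompute both. The space $\mathrm{Sp}$ and the gate count $\mathrm{Gt}$ obey
\[
\mathrm{Sp}(n)\le\mathrm{Sp}(\lceil n/2\rceil)+O(n\ell),\qquad\mathrm{Gt}(n)\le4\,\mathrm{Gt}(\lceil n/2\rceil)+O(n^2\ell^2).
\]
So an increment costs width $O(dJ)=O(w)$ and $O((dJ)^3)$ gates. The arithmetic in all $\Lambda$ steps has depth at most $C^dJ^C$.

\emph{Wide version.} Give each step its own probes. Copy $\bm t$ for every read and every increment, which takes depth $O(d+J)$. Run all reads in parallel. Compute all increments in parallel by trees of multipliers of logarithmic depth~\cite{wallace}. Including copying, each increment has size polynomial in $dJ$ and depth polylogarithmic in $dJ$. Attach the signs, and sum the $\Lambda$ numbers by a carry-save tree followed by one ordinary addition. This sum has depth $O(\log\Lambda+d+J)=O(w)$ and width $O(\Lambda(d+J))$. Write it into $y$ and undo the rest. The resulting state is the one obtained by running the steps in order on separate probes, so Lemma~\ref{lem:error} applies.
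\end{proof}

\subsection{Proofs of the upper bounds}\label{sec:count}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A single gate $R_Y(\pi/2)$ outputs $0$ and has error at most $1$. It therefore suffices to prove the bound $Cd^aN^{-\beta/d}$.

We will choose $C_0$ first and then a large constant $\Gamma\ge2$. The constants in the resource estimates below depend on neither. Put $Q=\min\{P,V\}$ and $w=\min\{W,D\}/C_0$, so that $w\ge\log V$ by (H1). Define $K=2^J$, $J\in\ZZ$, by
\[
(\Gamma K)^d\le N<(2\Gamma K)^d .
\]
If $K<\Gamma\sqrt d$, then $d^aN^{-\beta/d}\ge(2\Gamma^2)^{-\beta}$ because $a\ge\beta/2$, and the zero output suffices.

Assume now that $K\ge\Gamma\sqrt d$. Then $dJ\le\log N\le3dJ$. Also $N\le V\log V$, which implies $\log N\le2\log V$ and $V\ge N/\log N$. Thus~\eqref{eq:standing} holds, and
\begin{equation}\label{eq:room}
V\ge\frac N{\log N}\ge\frac{(\Gamma K)^d}{3dJ}.
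\end{equation}
Lemma~\ref{lem:error} gives the error $C(2\Gamma)^\beta d^aN^{-\beta/d}$. It remains to implement the reads within the budget.

\emph{Case $V\le N^{10}$.} Use Lemma~\ref{lem:table}, giving every trainable gate its own parameter. With $i=J-j$ we have $n_j\le d(1+i)$, $J/j\le1+i$ and $2^{jd}\le2^{-i}K^d$. So the number of parameters is at most
\[
C\sum_{j=1}^Jq^dn_j^2\,\frac{2^{jd}}{jd}\le\frac{C^dK^d}J\sum_{i\ge0}(1+i)^32^{-i}\le\frac{C^dK^d}J .
\]
Since $Q=N/\log V\ge N/(10\log N)$, this is at most $Q$ for large $\Gamma$, by~\eqref{eq:room}. The same sum gives $v_{\rm rd}\le C^dK^d/(Jw)+C^dJ^4$.

\emph{Case $V>N^{10}$.} For large $\Gamma$, the tables have at most $C^dK^d\le N/100$ entries, and there are at most $C^dJ^3\le N$ reads. Use Lemma~\ref{lem:shared} with $Q$ parameters and $k=\lceil(\log V)/100\rceil=O(w)$. Every table has $2^n\le N<V^{1/10}$ entries, and $4^k\le4V^{1/50}$. So each read fits in $w\times V^{1/5}$, and $v_{\rm rd}\le V^{3/10}$.

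In both cases Lemma~\ref{lem:shape} applies with $v\le v'/w+v''$, where
\[
v'=C^d(K^d/J+K^\gamma J^2),\qquad v''=C^dJ^C+V^{3/10}.
\]
Take the narrow version if $W\le D$ and the wide version otherwise. Choose $C_0$ so that the side of size $O(w)$ is at most $C_0w=\min\{W,D\}$. The budget for the other side is
\[
\max\{W,D\}=V/(C_0w)\ge\sqrt V .
\]
It therefore suffices to show that $v'/V$ and $v''/\sqrt V$ tend to $0$ as $\Gamma\to\infty$, uniformly in the other variables.

For every term except $C^dK^\gamma J^2$, this follows from~\eqref{eq:room}, because any fixed power of $J$ is $O(K)$. For that term we use (H2). If $d>\gamma$, then $d-\gamma\ge\lfloor\gamma\rfloor+1-\gamma>0$. Hence $K^\gamma J^2\le CK^d/J$, and~\eqref{eq:room} applies again. If $d\le\gamma$, then $C^d$ is bounded and $V\ge(\Gamma K)^{\gamma+1}$, which also suffices.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
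Put $n=d\log K$. If $n$ is below a constant, then so is $K$, and the zero output suffices. Otherwise we may assume $W\le2^n$ by leaving qubits unused. Take
\[
D=\lceil2^n/(nW)+2C_0n\rceil,\qquad P=\lceil2^n/n\rceil .
\]
For large $n$ we have $P\le V$ and $2^{n/2}\le V\le2^{2n}$. Hence (H1) holds, $N\ge K^d/2$, and $V\le N^{10}$. Apply Theorem~\ref{thm:upper}.
\end{proof}

\section{Lower bounds}\label{app:lower}

\subsection{Bump functions}

\begin{lemma}\label{lem:bump}
For every $h>0$ there is a smooth function $\Psi$ on $\RR^d$, supported in $\|\bm x\|_1\le2dh$ and with $\Psi(0)=1$, that has the following property. With $\eps=c\min\{1,d^ah^\beta\}$, every finite sum $\eps\sum_i\pm\Psi(\cdot-\bm x_i)$ of translates with disjoint supports restricts to a member of $\cH^\beta_d$.
\end{lemma}

\begin{proof}
Any two points meet at most two of the supports. So it suffices to verify the H\"older conditions for $\eps\Psi$ with constant $1/2$. Fix a smooth $\phi:\RR\to[0,1]$ with $\phi(0)=1$ and $\phi=0$ on $[1,\infty)$.

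For $s\ne1$, follow~\cite{krieg} and take $\Psi(\bm x)=\phi(\|\bm x\|_2^2/\rho^2)$ with $\rho=\sqrt d\,h$. Its support lies in $\|\bm x\|_1\le dh$. A partial derivative of $\phi(\|\bm x\|_2^2)$ of order $k\le s$ is a sum of $O(1)$ terms, each a derivative of $\phi$ times a monomial of degree at most $k$. Both it and the Euclidean norm of its gradient are therefore at most $C$. After scaling, the derivatives of $\Psi$ of order $k$ are at most $C\rho^{-k}$, and those of order $s$ have H\"older constant at most $C\rho^{-\beta}$. The claim follows because $\eps=c\min\{1,\rho^\beta\}$.

For $s=1$, take
\[
\Psi(\bm x)=\phi\Bigl(\frac1d\sum_i\psi(x_i/h)\Bigr),\qquad\psi(u)=\sqrt{1+u^2}-1 .
\]
The support condition follows from $\psi(u)\ge|u|-1$. Since $|\psi'|,|\psi''|\le1$, we have $|\partial_i\Psi|\le C/(dh)$ and $\sum_j|\partial_j\partial_i\Psi|\le C/(dh^2)$. Thus $\partial_i\Psi$ has H\"older constant at most $C/(dh^\beta)$. Finally $\eps\le c$, $\eps/(dh^\beta)\le c$ and $\eps/(dh)\le c\min\{1/(dh),h^r\}\le c$.
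\end{proof}

\subsection{Proofs of the lower bounds}

We use Warren's theorem~\cite{warren}: if $n\ge Q$, then $n$ real polynomials of degree at most $k$ in $Q$ variables take at most $(4ekn/Q)^Q$ sign vectors in $\{\pm1\}^n$. Its application to circuits follows~\cite{caro,zhao}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The backward light cone of the output qubit contains at most $1+2+\dots+2^{D-1}$ gates. So at most $V_*$ gates, and at most $Q=\min\{P,V_*\}$ parameters, affect the output. Suppose that $\theta_p$ occurs in $m_p$ of these gates. At fixed $\bm x$, the output is a trigonometric polynomial of degree at most $m_p$ in $\theta_p$. Substitute $u_p=\tan(\theta_p/2)$ and multiply by $\prod_p(1+u_p^2)^{m_p}$. This gives a polynomial of degree at most $2V_*$ with the same sign. Strict signs persist under small changes of $\bm\theta$, so the substitution loses no sign vector.

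Put $h=(16e)^{-1}(12N_*)^{-1/d}$. Choose a maximal set $\bm x_1,\dots,\bm x_n\in\Omega$ with pairwise $\ell_1$ distances greater than $4dh$. The $\ell_1$ balls of radius $4dh$ around these points cover $\Omega$, and each has volume $(8dh)^d/d!\le(8eh)^d$. Hence $n\ge(16eh)^{-d}=12N_*$.

Take $\Psi$ and $\eps$ from Lemma~\ref{lem:bump}. The translates $\Psi(\cdot-\bm x_i)$ have disjoint supports. Suppose that every signed sum in that lemma could be approximated on $\Omega$ with error less than $\eps$. Then the circuit would take all $2^n$ sign vectors at the points $\bm x_i$. With $z=n/Q\ge12\log V_*$, Warren's theorem would give
\[
z\le\log(8eV_*)+\log z\le\log(8eV_*)+z/2 .
\]
This implies $z\le2\log(8eV_*)<12\log V_*$, a contradiction. The theorem follows because $h\ge N_*^{-1/d}/(192e)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $m\ge1$ be the number of gates $S(x_1)$, and put $k=2m$. Fix the other coordinates and replace each $S(x_1)$ by $e^{i(\pi/2-t)X}$, $t\in\RR$. For $t\in[0,\pi/2]$ this corresponds to $x_1=\sin t$. The output $o(t)$ is a trigonometric polynomial of degree at most $k$, and $|o|\le1$ on $\RR$. Put $g(t)=1-o(t)-\sin t$. Then $|g|\le3$ on $\RR$, $|g|\le\eps$ on $[0,\pi/2]$, and $g(-t)\ge\sin t$.

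Let $p$ be the Taylor polynomial of $g$ at $0$ of degree $n=\lceil\log(3/\eps)\rceil$. Bernstein's inequality~\cite{devore} gives $|g^{(n+1)}|\le3k^{n+1}$. So $|g-p|\le3/(n+1)!\le\eps$ on $[-1/k,1/k]$, and $|p|\le2\eps$ on $[0,1/k]$. The extremal growth of the Chebyshev polynomial $T_n$ gives
\[
|p(-t)|\le2\eps\,T_n(1+2kt)\le2\eps\,e^{2n\sqrt{kt}}\qquad(t\ge0).
\]
If $40n^2k\eps\le1$, we may take $t=10\eps\le1/k$. This yields $\sin(10\eps)\le(2e+1)\eps$, which is false for $\eps\le1/100$. Hence $m>1/(80n^2\eps)$.
\end{proof}

\end{document}
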